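# Simultaneous $L^p$ adaptive density estimation without computing the minimax rates

Claude

*Autonomous unpublished manuscript*

We ask when adaptation in $L^p$ is possible without a logarithmic loss. Consider polynomially many classes of uniformly bounded densities on the torus, defined by convex, symmetric, translation-invariant balls which are either nested or solid in a common orthonormal basis. We prove that one estimate attains the minimax risk of every class in every $L^p$ norm, $1\le p\le\infty$, up to a constant factor and an additive term $n^{-\gamma}$, where $\gamma<1/2$ is arbitrary. No formula for the minimax risks is needed. As an application, we obtain exact adaptive rates for all $p$ at once on the Besov scale of dominating mixed smoothness, above the continuity threshold. Some link between the classes is necessary: for each $p>2$, two invariant classes can force a polynomial loss. The proof uses a Helly-type property of $L^p$ balls with different exponents. The same construction shows that, on an arbitrary set of densities, one estimate is minimax within an absolute constant for all $p$. These are existence results, not efficient algorithms.

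*Keywords:* adaptive estimation; density estimation; Helly's theorem; minimax estimation; translation invariance; unconditional bases

## 1. Introduction

Let $X_1,\dots,X_n$ be independent with common density $f$. An estimate is adaptive for a family of classes if, on each class, its risk is within a constant factor of the minimax risk. Kerkyacharian, Picard and Tribouley (1996) obtained this property for the $L^p$ loss, $2\le p<\infty$, on Besov balls with integrability index $p$, by keeping or removing whole wavelet levels. They contrasted their procedure with term-by-term thresholding (Donoho *et al.* 1995; 1996), which serves many spaces and many losses at once but loses a logarithm. We study the question behind this comparison: when, and for what reason, can one estimate have exact rates for many spaces and all $L^p$ losses?

For the Hellinger, $L^1$ and $L^2$ losses, general selection theorems explain why adaptation is possible (Yatracos 1985; Barron *et al.* 1999; Birgé 2006). For $p>2$, exact adaptive rates have been obtained one scale at a time. Examples are Hölder balls (Lepskii 1991), univariate Besov balls (Juditsky 1997) and anisotropic Nikol'skii classes (Goldenshluger and Lepski 2011; Lepski 2015). The last paper asks, for its scale, whether optimally adaptive estimates always exist. Schmidt-Hieber (2013) treats all $p$ at once on Hölder balls. In each case the minimax rate is first computed and then matched.

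Results for general convex classes are of another kind. Cai and Low (2005) describe the cost of adaptation for linear functionals, where a logarithm is often unavoidable (Lepskii 1990; Brown and Low 1996). Juditsky and Nemirovski (2021) allow any seminorm, at a fixed confidence level, but increase the sample size by a factor logarithmic in the number of classes.

Our starting point is a balance between two logarithms. One can choose reliably among polynomially many convex hypotheses only down to an $L^2$ distance of order $(\log n/n)^{1/2}$. This is where a logarithm usually enters. In a nonparametric problem, a perturbation of that size matters only if its $L^p$ norm exceeds its $L^2$ norm by a power of $n$. Such a function has polynomially many well separated translates, and a translation-invariant class contains them all. A statistician who knows the class must therefore already pay the same logarithm to locate the perturbation.

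We prove three results.

1. For polynomially many uniformly bounded invariant balls on the torus, nested or solid in a common basis, one estimate is minimax for all the balls and all $p$, up to a constant factor and a term $n^{-\gamma}$ (Theorem 1).
2. For every $p>2$, there are two invariant balls for which no adaptive estimate exists (Theorem 2).
3. On a single set of densities, with no assumption at all, adaptation to $p$ costs at most an absolute constant (Theorem 3).

Several tools are borrowed. Tests between convex sets go back to Le Cam (1973). Their application to balls around preliminary estimates is taken from Juditsky and Nemirovski (2021), the closest work in method. The modulus of continuity is that of Donoho and Liu (1991), and the statistical role of unconditional bases was identified by Donoho (1993). We also use a reverse hypercontractive inequality (Borell 1982; Mossel *et al.* 2013). The telescoping sum in Lemma 1 is modelled on the fundamental lemma of interpolation theory (Bergh and Löfström 1976).

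## 2. Main results

### 2.1. SUMMARY

Section 2.2 defines the classes and Section 2.3 states the theorems. Section 2.4 collects the lemmas on which they rest. The proofs are in Section 3 and the Appendix.

### 2.2. INVARIANT BALLS AND BESOV SPACES

Except in Theorem 3 and Lemma 1, we work on $\mathbb T^d=(\mathbb R/\mathbb Z)^d$ with Lebesgue measure, so that $\|u\|_p$ is non-decreasing in $p$. An estimate is a jointly measurable function of the sample and of $x$. It may be randomized; averaging over the auxiliary variables does not increase the moments of order at least 1 of the loss. The minimax risk is

$$R_{n,p}(\mathcal F)=\inf_{\hat f}\sup_{f\in\mathcal F}\mathrm E_f\|\hat f-f\|_p .$$

A *ball* is a non-empty convex symmetric set $S$ of functions with integral zero, bounded in $L^\infty$. It defines the class

$$\mathcal F(S)=\{f\ge0:\ f-1\in S\},$$

and we write $R_{n,p}(S)$ for $R_{n,p}(\mathcal F(S))$. The ball is *invariant* if it is stable under translations.

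A family of balls is *compatible* if, for any two members $S,S'$ and any $u\in S$, $u'\in S'$, there is $w\in S\cap S'$ with

$$\max(\|u-w\|_2,\|u'-w\|_2)\le\|u-u'\|_2. \tag{1}$$

There are two main examples.

(i) A nested family is compatible: take for $w$ the function that comes from the smaller ball.

(ii) Fix an orthonormal basis of the $L^2$ functions with integral zero. A ball is *solid* if it is stable under multiplication of the coefficients by arbitrary numbers in $[-1,1]$. Balls that are solid in the same basis are compatible: at each index, give $w$ the coefficient of $u$ or $u'$ that has the smaller modulus.

The basis is *unconditional* for $S$ if these multiplications map $S$ into $\kappa S$ for some fixed $\kappa$. The convex hull of the images is then a solid ball between $S$ and $\kappa S$.

We shall apply the results to the isotropic Besov spaces and to those of dominating mixed smoothness (Schmeisser and Triebel 1987). We denote the smoothness by $s$ and the other indices by $1\le\nu,\tau\le\infty$. The usual norms are translation-invariant. They are equivalent to

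$$\Big\|\big(2^{t\cdot j}\|c_{j}\|_{\ell^\nu}\big)_j\Big\|_{\ell^\tau}, \tag{2}$$

where $c_j$ is the vector of coefficients at level $j$ on the periodic Meyer wavelets, normalized in $L^\infty$ (Meyer 1990).

In the isotropic case $j\in\mathbb N$ and $t=s-d/\nu$. In the mixed case one uses the tensor product basis, with $j\in\mathbb N^d$ and $t_i=s_i-1/\nu$. In both cases the component of a function at level $j$ has supremum norm at most $C\|c_j\|_{\ell^\infty}$. If $t$ has positive coordinates, the balls are therefore relatively compact in $C(\mathbb T^d)$.

### 2.3. ESTIMATES AND RESULTS

The estimate is built in three stages. Half of the sample produces, for each class and a few exponents, a long list of $L^p$ balls whose radius has the desired order. The other half eliminates some of these balls by pairwise tests. Finally we take a point common to all the survivors, after enlarging them by a constant factor.

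**Theorem 1.** *Let $\Lambda,A\ge1$ and $n\ge2$. Let $\mathcal S$ be a compatible family of at most $n^A$ invariant balls, all contained in $\{\|u\|_\infty\le\Lambda\}$. There is a randomized estimate $\hat f$, with values in $[0,1+\Lambda]$, such that for all $S\in\mathcal S$, $f\in\mathcal F(S)$ and $0<\gamma<1/2$,*

$$P_f\Big(\|\hat f-f\|_p\le C\big(R_{n,p}(S)+n^{-\gamma}\big)\ \text{ for all } 1\le p\le\infty\Big)\ge1-n^{-A}.$$

*In particular, for $1\le q\le 2A$,*

$$\sup_{f\in\mathcal F(S)}\big(\mathrm E_f\|\hat f-f\|_p^q\big)^{1/q}\le C\big(R_{n,p}(S)+n^{-\gamma}\big),\qquad 1\le p\le\infty. \tag{3}$$

*The constants depend only on $\Lambda$, $A$ and $\gamma$.*

Thus the rate is exact whenever the minimax risk exceeds $n^{-1/2}$ by a power of $n$. We do not claim exactness for nearly parametric classes, such as those of analytic functions. The constants do not depend on $p$, on the dimension or on the shape of the balls.

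The next statement needs no known bound on the densities or on the radii.

**Corollary 1.** *Fix $q\ge1$. Let $\mathcal S$ be one of the following families of invariant balls:*

*(a) a countable family of balls, each relatively compact in $C(\mathbb T^d)$, which are nested or have a common unconditional orthonormal basis;*

*(b) all balls of positive radius of the isotropic Besov spaces with $s>d/\nu$;*

*(c) all balls of positive radius of the Besov spaces of dominating mixed smoothness with $\min_i s_i>1/\nu$.*

*There is a sequence of estimates, depending only on $\mathcal S$ and $q$, which satisfies (3) for all $n\ge2$, $S\in\mathcal S$ and $0<\gamma<1/2$, with a constant independent of $n$ and $p$. In cases (b) and (c), the term $n^{-\gamma}$ can be omitted.*

Case (b), with $d=1$ and $\nu=q=p$, gives the periodic form of the adaptivity result of Kerkyacharian *et al.* (1996). The corollary covers the dense, sparse and critical values of the parameters without distinguishing between them. In case (c) we do not know the logarithmic factors in all the minimax rates, and the proof does not need them.

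If only the losses $p\le2$ are considered, Theorem 1 holds without compatibility (see the end of Section 3.5, and compare Goldenshluger 2009). Beyond $p=2$ the situation changes.

**Theorem 2.** *Let $2<p\le\infty$ and $\eta=1/2-1/p$. There are two invariant balls $S,S'$, relatively compact in $C(\mathbb T)$, and constants $c,C>0$ such that, for infinitely many $n$,*

$$R_{n,p}(S)+R_{n,p}(S')\le Cn^{-1/2+3\eta/8}\log n,\qquad R_{n,p}\big(\mathcal F(S)\cup\mathcal F(S')\big)\ge cn^{-1/2+\eta/2}.$$

Adaptation to the loss alone requires no structure.

**Theorem 3.** *Let $\mathcal F$ be any non-empty set of densities with respect to a $\sigma$-finite measure. For every $n$, there is an estimate $\hat f$ such that*

$$\sup_{f\in\mathcal F}\mathrm E_f\|\hat f-f\|_p\le330\,R_{n,p}(\mathcal F)\qquad\text{for all }1\le p\le\infty.$$

### 2.4. BASIC INGREDIENTS OF THE PROOFS

The first lemma reduces many losses to two. Its constant does not depend on the number of balls.

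**Lemma 1.** *On any measure space, consider finitely many sets $\{h:\|h-g_i\|_{p_i}\le\rho_i\}$, with $g_i$ real and measurable, $1\le p_i\le\infty$ and $\rho_i>0$. If every two of them intersect, there is $h$ such that $\|h-g_i\|_{p_i}\le114\rho_i$ for all $i$.*

The second expresses the balance described in the introduction. Put

$$\varepsilon_n=(\log n/n)^{1/2},\qquad \omega_p(S)=\sup\{\|u\|_p:\ u\in S,\ \|u\|_2\le\varepsilon_n\}.$$

**Lemma 2.** *If $S$ is an invariant ball contained in $\{\|u\|_\infty\le\Lambda\}$, then for $n\ge2$, $1\le p\le\infty$ and $0<\gamma<1/2$,*

$$\omega_p(S)\le C(\Lambda,\gamma)\big(R_{n,p}(S)+n^{-\gamma}\big).$$

A bound on the expected loss gives little control of the tails. The third lemma compensates for this by replacing one estimate with a list.

**Lemma 3.** *Let $S$ be a ball, $n\ge2$, $M\ge1$, $N\ge1$, and let $\rho>0$ satisfy $\rho\ge R_{n,p}(S)$. From $\lfloor n/2\rfloor$ observations one can construct randomized estimates $g_1,\dots,g_N$, taking values in a fixed countable set, such that for every $f\in\mathcal F(S)$ with $f\le M$,*

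$$P_f\Big(\min_l\|g_l-f\|_p>108(M+1)\rho\Big)\le 3/N.$$

The fourth is classical.

**Lemma 4.** *Let $B,B'$ be non-empty convex sets of densities bounded by $M$, at $L^2$ distance at least $\varepsilon>0$. There is a test between them, based on $k$ observations, whose error probabilities are at most $\exp(-k\varepsilon^2/(11M))$.*

Lemmas 1, 3 and 4 lead to the following bound, which does not use invariance. Put

$$\psi_p(S)=R_{n,p}(S)+\omega_p(S)+1/n.$$

**Proposition 1.** *Let $M,A\ge1$ and $n\ge2$, and let $\mathcal S$ be a compatible family of at most $n^A$ balls. There is a randomized estimate $\hat f_M$, with values in $[0,M]$, with the following property. If $S\in\mathcal S$, $f\in\mathcal F(S)$ and $f\le M$, then with probability at least $1-n^{-A}$,*

$$\|\hat f_M-f\|_p\le C(M,A)\,\psi_p(S)\qquad\text{for all }1\le p\le\infty.$$

## 3. Proofs

### 3.1. PROOF OF LEMMA 1

Write $\|v\|_{(\theta)}$ for the $L^{1/\theta}$ norm, $0\le\theta\le1$.

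*Step 1: choice of exponents.* Let $\Theta\subset[0,1]$ be finite with at least two points, and let $F:\Theta\to\mathbb R$. We claim that $\Theta$ contains points $\min\Theta=\theta_0<\dots<\theta_K=\max\Theta$ with the following property. If $L_k$ is the affine function equal to $F$ at $\theta_{k-1}$ and $\theta_k$, then

$$L_k(\theta)\le F(\theta)+1,\qquad \sum_{k=1}^Ke^{L_k(\theta)}\le10\,e^{F(\theta)}\qquad(\theta\in\Theta). \tag{4}$$

Let $G$ be the greatest convex minorant of $F$, and let $V=\{\theta\in\Theta:G(\theta)=F(\theta)\}$. The set $V$ contains both endpoints, and $G$ is affine between consecutive points of $V$. Given $\theta_{k-1}$, let $\theta_k$ be the largest point of $V$ such that the chord of $G$ over $[\theta_{k-1},\theta_k]$ does not exceed $G+1$.

Then $L_k\le G+1$ on this interval and $L_k\le G$ outside it. This gives the first part of (4). The slopes of the $L_k$ are non-decreasing in $k$.

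Let $H$ be the chord over $[\theta_{k-1},\theta_{k+1}]$. By maximality, $H(\theta^*)>G(\theta^*)+1$ at some interior point $\theta^*$. If $k+2\le K$, the affine function $H-L_{k+2}$ vanishes at $\theta_{k+1}$ and exceeds 1 at $\theta^*$. It therefore exceeds 1 at $\theta_{k-1}$, where $H=L_k$. Comparing slopes gives

$$L_{k+2}(\theta)\le L_k(\theta)-1\qquad(\theta\le\theta_{k-1}).$$

The symmetric argument gives $L_{k-1}(\theta)\le L_{k+1}(\theta)-1$ for $\theta\ge\theta_{k+1}$.

For $\theta\in[\theta_{j-1},\theta_j]$, we separate the term $k=j$ and sum two geometric series on each side. The sum in (4) is at most $(e+4/(1-e^{-1}))e^{G(\theta)}\le10e^{F(\theta)}$.

*Step 2: truncation.* Let $L$ be affine, and write $e^{L(\theta)}=tm^\theta$. Suppose that $0\le\theta'<\theta''\le 1$ and

$$v=y+z,\qquad\|y\|_{(\theta')}\le e^{L(\theta')},\qquad\|z\|_{(\theta'')}\le e^{L(\theta'')}.$$

Let $b$ be $v$ truncated to $[-2t,2t]$, and let $a=v-b$. Then

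$$\|a\|_{(\theta)}\le4e^{L(\theta)}\quad(\theta\ge\theta''),\qquad\|b\|_{(\theta)}\le4e^{L(\theta)}\quad(\theta\le\theta'). \tag{5}$$

Indeed, pointwise,

$$|a|\le(|y|-t)_++(|z|-t)_+,\qquad|b|\le2\min(|y|,t)+2\min(|z|,t).$$

With $P=1/\theta'$ we have $\int|y/t|^P\le m$. For $x\ge0$, we have $(x-1)_+^p\le x^P$ if $p\le P$, and $\min(x,1)^p\le x^P$ if $p\ge P$. Hence $\|(|y|-t)_+\|_p\le tm^{1/p}$ for $p\le P$, and $\|\min(|y|,t)\|_p\le tm^{1/p}$ for $p\ge P$. These bounds are immediate when an exponent is infinite. The same applies to $z$, and (5) follows.

*Step 3: gluing.* If all the $p_i$ are equal, the centre of a smallest ball proves the lemma. Otherwise let $\Theta=\{1/p_i\}$, and let $e^{F(\theta)}$ be the smallest radius among the balls with exponent $1/\theta$. Apply Step 1. Relabel so that $(g_k,\rho_k)$, $0\le k\le K$, is a smallest ball with exponent $1/\theta_k$.

Consecutive balls intersect, so Step 2 applies to $v=g_k-g_{k-1}$ and $L=L_k$. It gives $g_k-g_{k-1}=a_k+b_k$. Set $h=g_0+\sum_{k=1}^Kb_k$. Then

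$$h-g_j=\sum_{k>j}b_k-\sum_{k\le j}a_k. \tag{6}$$

By (5) and (4),

$$\|h-g_j\|_{(\theta_j)}\le4\sum_ke^{L_k(\theta_j)}\le40\rho_j.$$

*Step 4: the other balls.* Take any ball of the family, with centre $g$, radius $\rho$ and exponent $1/\theta$, where $\theta\in[\theta_{j-1},\theta_j]$. For $i=j-1,j$, choose $w_i$ in its intersection with the $i$th selected ball. Then $\|h-w_i\|_{(\theta_i)}\le41\rho_i$, and pointwise

$$|h-g|\le\min(|h-w_{j-1}|,|h-w_j|)+|w_{j-1}-g|+|w_j-g|.$$

By Hölder's inequality and (4), the minimum has $(\theta)$-norm at most $41e^{L_j(\theta)}\le41e\rho$. Therefore $\|h-g\|_{(\theta)}\le(41e+2)\rho\le114\rho$. $\square$

### 3.2. PROOF OF THEOREM 3

First take a finite set $\Theta$ and finite numbers $\rho(\theta)>R_{n,1/\theta}(\mathcal F)$. We may assume that $\Theta$ has at least two points. Apply Step 1 above to $F=\log\rho$. Let $g_k$ be an estimate whose maximal risk in the $(\theta_k)$-norm is at most $\rho(\theta_k)$.

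The truncation levels must now depend on the data. Let $\xi_k$ be the least positive integer $\xi$ for which the decomposition of $g_k-g_{k-1}$ in Step 2, with $L=L_k+\log\xi$, satisfies (5) at the relevant points of $\Theta$. Here $\theta'=\theta_{k-1}$ and $\theta''=\theta_k$, and we put $\xi_k=1$ if there is no such integer. Let $a_k,b_k$ be the resulting pieces, and let $h=g_0+\sum b_k$.

Put $Z_k=\|g_k-f\|_{(\theta_k)}/\rho(\theta_k)$. Taking $y=f-g_{k-1}$ and $z=g_k-f$ in Step 2 shows that every integer $\xi\ge\max(1,Z_{k-1},Z_k)$ is admissible. Hence $\xi_k\le1+Z_{k-1}+Z_k$ and $\mathrm E_f\xi_k\le3$. By (6) and (4),

$$\mathrm E_f\|h-f\|_{(\theta_j)}\le\rho(\theta_j)+12\sum_ke^{L_k(\theta_j)}\le121\rho(\theta_j).$$

For $\theta\in\Theta\cap[\theta_{j-1},\theta_j]$, Hölder's inequality, applied to the norm and then to the expectation, gives

$$\mathrm E_f\|h-f\|_{(\theta)}\le121e^{L_j(\theta)}\le330\rho(\theta).$$

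We now pass to all exponents. Choose a countable set $D$ of exponents with finite minimax risk such that the points $(p,R_{n,p})$, $p\in D$, are dense in the finite part of the graph of $R_{n,\cdot}$. Include $p=1$, and include $p=\infty$ if $R_{n,\infty}<\infty$.

For each $l$ we have an estimate $h_l$ with risk at most $330(R_{n,p}+1/l)$ for the first $l$ exponents of $D$. We may assume that $h_l\ge0$. Any sequence of non-negative measurable functions on a $\sigma$-finite space admits convex combinations $\tilde h_l\in\mathrm{conv}(h_l,h_{l+1},\dots)$ which converge almost everywhere in $[0,\infty]$ (Delbaen and Schachermayer 1994, Lemma A1.1). Apply this in the variables $(X_1,\dots,X_n,x)$, and call the limit $\hat f$.

Convexity and Fatou's lemma give the required bound for $p\in D$. The case $p=1$ shows that infinite values of $\hat f$ can be replaced by zero. Any other $p$ with finite minimax risk is a limit of exponents $p_i\in D$ with $R_{n,p_i}\to R_{n,p}$. Since $\|v\|_p\le\liminf\|v\|_{p_i}$, Fatou's lemma gives the bound for $p$ too. $\square$

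### 3.3. PROOF OF LEMMA 2

Let $\beta=(1/2-\gamma)/2$ and $c=\min(1/\Lambda,\sqrt\beta)$. Take a non-zero $u\in S$ with $\|u\|_2\le\varepsilon_n$, and put $v=cu$ and $\rho=\|v\|_p$. For $a\in\mathbb T^d$, let $v_a=v(\cdot-a)$. The densities $f_a=1+v_a$ belong to $\mathcal F(S)$. Their likelihood ratios $Z_a$ with respect to a uniform sample satisfy

$$\mathrm E_1Z_a^2=(1+\|v\|_2^2)^n\le n^\beta.$$

For any function $g$, put $D(g)=\{a:\|g-f_a\|_p\le\rho/4\}$. We claim that $D(g)$ has measure at most $4\varepsilon_n/\rho$.

Choose $\phi$ with $\|\phi\|_{p'}\le1$ and $\int\phi v\ge3\rho/4$, where $p'$ is the conjugate exponent. If $a_0,a\in D(g)$, then $\|v_{a-a_0}-v\|_p\le\rho/2$, so that $\int\phi v_{a-a_0}\ge\rho/4$. On the other hand,

$$\int\Big|\int\phi v_a\Big|\,da\le\|\phi\|_1\|v\|_1\le\varepsilon_n.$$

Markov's inequality proves the claim.

For any estimate $\hat f$, the Cauchy–Schwarz inequality now gives

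$$\int P_{f_a}\big(a\in D(\hat f)\big)\,da=\mathrm E_1\int_{D(\hat f)}Z_a\,da\le\big(4n^\beta\varepsilon_n/\rho\big)^{1/2}.$$

If $\rho\ge16n^\beta\varepsilon_n$, the right side is at most $1/2$, and hence $R_{n,p}(S)\ge\rho/8$. In every case

$$c\|u\|_p\le8R_{n,p}(S)+16n^\beta\varepsilon_n.$$

Since $n^\beta\varepsilon_n\le C(\gamma)n^{-\gamma}$, the lemma follows. $\square$

### 3.4. PROOF OF LEMMA 3

*Step 1: halving the sample.* Let $m=\lfloor n/2\rfloor$. Fill each of $n$ positions independently, with a draw from $f$ with probability $1/4$ and with a uniform draw otherwise. This gives a sample from $1+(f-1)/4\in\mathcal F(S)$. By Markov's inequality, at most $m$ draws from $f$ are needed with probability at least $1/2$.

The conditional law given this event can be simulated from $m$ observations, and conditioning at most doubles the risk. Undoing the contraction costs a further factor 4. There is therefore an estimate $T_0$, based on $m$ observations, whose risk on $\mathcal F(S)$ is at most $9\rho$. We may take it non-randomized.

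*Step 2: countably many values.* Let $D$ be a maximal subset of $\mathcal F(S)$ with pairwise $L^p$ distances greater than $54\rho$. For $f\in D$, the events $\{\|T_0-f\|_p\le27\rho\}$ are disjoint, and each has $P_f$-probability at least $2/3$. Distinct points of $D$ are thus at $L^1$ distance at least $2/(3m)$. As $L^1$ is separable, $D$ is countable.

Let $T$ be the first element of $D$ within $81\rho$ of $T_0$, or a fixed element if there is none. Then

$$P_f(\|T-f\|_p\le108\rho)\ge2/3\qquad(f\in\mathcal F(S)). \tag{7}$$

*Step 3: a reverse inequality.* Put $\lambda=1/(M+1)$. Independently for $i\le m$, let $X_i'=X_i$ with probability $\lambda$, and let $X_i'$ be a new uniform variable otherwise. Then $X'=(X_i')$ is a sample from $f'=1+\lambda(f-1)\in\mathcal F(S)$. We claim that, for bounded $U,V\ge0$,

$$\mathrm E\big[U(X)^2V(X')^2\big]\ge\big(\mathrm EU(X)\big)^2\big(\mathrm EV(X')\big)^2. \tag{8}$$

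Consider first one observation, and normalize so that $\mathrm EU=\mathrm EV=1$. Let $x,y$ be the standard deviations of $U,V$. Since $f\le M$, we have $f'\le2(1-\lambda)$. The law of $(X_1,X_1')$ is therefore $\frac12P_f\otimes P_{f'}+\frac12Q$, where $Q$ has marginals $P_f$ and $P_{f'}$. Now

$$\mathrm E_Q(UV)^2\ge2\mathrm E_QUV-1\ge1-2xy.$$

The left side of (8) is thus at least $\frac12(1+x^2+y^2)+\frac12(1-2xy)\ge1$. For $m$ observations, apply this inequality to one pair of coordinates at a time.

*Step 4: the list.* Let $E=\{\|T(X')-f'\|_p\le108\rho\}$ and $W=P(E\mid X)$. Apply (8) to the indicators of $\{W\le t\}$ and $E$. With (7), this gives

$$tP(W\le t)\ge\tfrac49P(W\le t)^2,$$

so that $P(W\le t)\le9t/4$.

Given $X$, draw $N$ independent copies $X^{(l)}$ of $X'$, and put $g_l=1+(M+1)(T(X^{(l)})-1)$. The probability that all the $g_l$ fail is

$$\mathrm E(1-W)^N=\int_0^1N(1-t)^{N-1}P(W\le t)\,dt\le\frac{9}{4(N+1)}.\qquad\square$$

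### 3.5. PROOF OF PROPOSITION 1 AND THEOREM 1

*Step 1: finitely many exponents.* The function $p\mapsto\psi_p(S)$ is non-decreasing. Call $(S,\rho)$ a *cell* if $S\in\mathcal S$, $\rho\in[1/n,2M]$ is an integer power of 2, and $\psi_1(S)\le\rho$. Its exponent is

$$p(S,\rho)=\sup\{p:\psi_p(S)\le\rho\}.$$

At this exponent, $\omega_p(S)\le\rho$ by left continuity of the norms in $p$. Also $R_{n,p}(S)\le330\rho$, by monotone convergence applied to the estimate of Theorem 3. There are at most $J=n^A(2+\log_2(Mn))$ cells.

It suffices to obtain $\|\hat f_M-f\|_{p(S,\rho)}\le C\rho$ for all cells with $f\in\mathcal F(S)$. Indeed, if $\psi_p(S)\le M$, some cell has $\psi_p(S)\le\rho<2\psi_p(S)$, and then $p\le p(S,\rho)$. If $\psi_p(S)>M$, there is nothing to prove.

*Step 2: lists.* For each cell, apply Lemma 3 to the first $\lfloor n/2\rfloor$ observations, with $330\rho$ in place of $\rho$ and $N=\lceil6Jn^A\rceil$. Index all the resulting functions by $i$. Let $S_i,\rho_i,p_i$ describe the cell that produced $g_i$. With $C_1=108\cdot330(M+1)$, define the convex sets

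$$B_i=\{g\in\mathcal F(S_i):\ g\le M,\ \|g-g_i\|_{p_i}\le C_1\rho_i\}.$$

With probability at least $1-n^{-A}/2$, every cell with $f\in\mathcal F(S)$ produces a set $B_i$ that contains $f$.

*Step 3: tests.* Discard the empty sets. For each pair of non-empty sets at $L^2$ distance at least $C_2\varepsilon_n$, perform the test of Lemma 4 on the remaining observations. Discard every set that is rejected at least once.

Conditionally on Step 2, the probability of discarding some set that contains $f$ is at most

$$(JN)^2\,n^{-C_2^2/(22M)}.$$

Since $JN\le n^{C(M,A)}$, we can choose $C_2=C_2(M,A)\ge2$ so that this is at most $n^{-A}/2$.

*Step 4: a common point.* Any two survivors $B_i,B_j$ are at distance less than $C_2\varepsilon_n$. Choose $1+u\in B_i$ and $1+u'\in B_j$ with $\|u-u'\|_2\le C_2\varepsilon_n$, and take $w\in S_i\cap S_j$ as in (1).

The function $(u-w)/C_2$ belongs to $S_i$ and has $L^2$ norm at most $\varepsilon_n$. Hence $\|u-w\|_{p_i}\le C_2\rho_i$, and

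$$\|1+w-g_i\|_{p_i}\le(C_1+C_2)\rho_i.$$

The same holds for $j$. These enlarged balls therefore intersect pairwise. Lemma 1 provides $h$ such that, for every survivor,

$$\|h-g_i\|_{p_i}\le114(C_1+C_2)\rho_i .$$

Let $\hat f_M$ be $h$ truncated to $[0,M]$, or 1 if there is no survivor. Step 2 has countably many outcomes, and each allows finitely many sets of survivors. The tests and the functions $h$ can thus be fixed in advance, so $\hat f_M$ is measurable.

With probability at least $1-n^{-A}$, every cell with $f\in\mathcal F(S)$ has a survivor $B_i$ containing $f$. For this survivor, $\|\hat f_M-f\|_{p_i}\le115(C_1+C_2)\rho_i$. Proposition 1 is proved.

Theorem 1 follows by taking $M=1+\Lambda$ and applying Lemma 2. The exceptional event contributes at most $Mn^{-A/q}\le Mn^{-1/2}$ to (3). $\square$

*Remark.* If the exponents are restricted to $[1,2]$, replace $\omega_p(S)$ by $\varepsilon_n$ in the definition of $\psi_p(S)$. In Step 4, the point $1+u$ then lies in both enlarged balls, because $\|u-u'\|_{p_j}\le C_2\varepsilon_n\le C_2\rho_j$. Neither compatibility nor invariance is needed in that range.

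### 3.6. PROOF OF COROLLARY 1

Constants may now depend on $S$, $q$ and $\gamma$.

*Step 1: finite families.* We construct compatible families $\mathcal S_n$ of at most $n$ balls with the following property. For each $S\in\mathcal S$ there is $\kappa\ge2$ such that, for all large $n$, some $S'\in\mathcal S_n$ satisfies

$$S\subset S'\subset\kappa S+\{e:\|e\|_\infty\le n^{-2}\}. \tag{9}$$

In case (a), take the first $n$ balls, or their solid enlargements.

In cases (b) and (c), put $l=\lceil\log n\rceil$. Take the balls for the norms (2) such that $1/\nu$ and $1/\tau$ are multiples of $1/l$, the coordinates of $t$ are multiples of $1/l$ in $(0,l]$, and the radius is an integer at most $l$. These balls are solid, and there are at most $n$ of them for large $n$.

Given $S$, round $t$, $1/\nu$ and $1/\tau$ down, and take a sufficiently large fixed radius. This gives $S'\supset S$.

Let $u\in S'$ and $J=\lceil C\log n\rceil$. If $C$ is large enough, the levels $|j|>J$ of $u$ contribute at most $n^{-2}$ in supremum norm. There are at most $(J+1)^d$ other levels, each with at most $C2^{dJ}$ coefficients. On these levels, undoing the rounding multiplies the norm (2) by at most

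$$\big(2^J\cdot C2^{dJ}\cdot(J+1)^d\big)^{1/l},$$

which is bounded. This proves (9).

*Step 2: comparison of $S'$ with $S$.* Write $u\in S'$ as $\kappa v+e$, according to (9). If $\|u\|_2\le\varepsilon_n$, then $\|v\|_2\le\varepsilon_n$. Hence $\omega_p(S')\le\kappa\omega_p(S)+n^{-2}$.

If $1+u\ge0$, then $1+v\in\mathcal F(S)$. By mixing with uniform variables, a sample from $1+u$ can be turned into a sample from $1+u/\kappa$. Its law is within $1/n$ in total variation of that of a sample from $1+v$. Apply to it a nearly minimax estimate $T$ for $S$, truncated to the range of the densities in $\mathcal F(S)$, and return $1+\kappa(T-1)$. This shows that $R_{n,p}(S')\le\kappa R_{n,p}(S)+C/n$.

Lemma 2, applied to $S$, now gives

$$\psi_p(S')\le C\big(R_{n,p}(S)+n^{-\gamma}\big). \tag{10}$$

*Step 3: the unknown bound.* Let $H$ be the maximum of the histogram on $\lfloor n^{1/(4d)}\rfloor^d$ equal cubes. Let $\hat M$ be the least power of 2 not below $2H$. Our estimate is $\hat f_{\hat M}$, where the $\hat f_M$ come from Proposition 1 with the family $\mathcal S_n$ and $A=q$.

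By equicontinuity of $\mathcal F(S)$ and Hoeffding's inequality, for large $n$ we have $|H-\|f\|_\infty|\le1/2$ outside an event of probability at most $2n^{1/4}e^{-\sqrt n/8}$. Then $\hat M$ is one of the at most three powers of 2 in $[\|f\|_\infty,6\|f\|_\infty]$. Apply Proposition 1 to these values and use (10).

The desired bound fails with probability at most $Cn^{-q}$, and the loss is always at most $Cn^{1/4}$. This proves (3) for large $n$. The remaining values of $n$ are absorbed in the constant.

Finally, in cases (b) and (c), $S$ contains the functions of $x_1$ with integral zero in a small ball of $C^k$, for some integer $k$. The classical lower bound (Bretagnolle and Huber 1979) gives $R_{n,p}(S)\ge R_{n,1}(S)\ge cn^{-k/(2k+1)}$. Taking $\gamma=k/(2k+1)$ removes the additive term. $\square$

### 3.7. PROOF OF THEOREM 2

We use a flat function which reveals the position of a spike. In one class the spike is always absent, and in the other it is always present.

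For $N$ a power of 2, let $\sigma_k=\pm1$, $N<k\le2N$, be Rudin–Shapiro signs, so that $|\sum\sigma_ke^{2\pi ikx}|\le\sqrt{2N}$ (Rudin 1959). Put

$$g_N(x)=\sqrt{2/N}\sum_{N<k\le2N}\sigma_k\cos2\pi kx,\qquad s_N(x)=\sqrt{2/N}\sum_{N<k\le2N}\cos2\pi kx .$$

Then $\|g_N\|_\infty\le2$ and $\|s_N\|_2=1$. The bound for the Dirichlet kernel gives $\|s_N\|_1\le CN^{-1/2}\log N$. Since $s_N\ge\sqrt{N/2}$ for $|x|\le1/(12N)$, we also have $\|s_N\|_p\ge cN^\eta$. Define

$$\alpha_N=N^{\eta/2-1},\qquad u_N=\alpha_Ng_N,\qquad u_N'=u_N+\frac{s_N}{2N}.$$

Both functions have supremum norm at most $3N^{-1/2}$.

Let $N_1=64$ and $N_{i+1}=2^{N_i}$. Let $S$ be the convex hull of all translates of the functions $\pm u_{N_i}$, and define $S'$ in the same way from the $\pm u'_{N_i}$. These are invariant balls contained in $\{\|u\|_\infty\le1/2\}$. They are relatively compact in $C(\mathbb T)$, because the norms of the generators tend to zero. We take $N=N_i$, $i\ge2$, and $n=N^2$.

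*The union.* The densities $1+u_N$ and $1+u_N'$ have $\chi^2$ divergence at most $1/(2n)$. The total variation distance between the laws of the two samples is thus less than $1/2$. The two-point bound shows that the minimax risk on the union is at least

$$\tfrac14\|u_N'-u_N\|_p\ge cN^{\eta-1}=cn^{-1/2+\eta/2}.$$

*The separate classes.* An element of $S'$ has the form

$$u^-+\mu*u_N+\frac{v}{2N}+u^+,\qquad v=\mu*s_N,$$

where $\mu$ is a signed measure of total variation at most 1. The term $u^-$ is a trigonometric polynomial of degree at most $2\log_2N$. The term $u^+$ has frequencies above $2^N$, and $\|u^+\|_\infty\le3\cdot2^{-N/2}$. An element of $S$ has the same form without the term in $v$.

Empirical Fourier coefficients estimate $u^-$ with expected uniform error at most $C\log N/N$. We estimate $\mu*u_N$ and $u^+$ by zero, with error at most $C\alpha_N$. This settles $S$, and it remains to estimate $v$.

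For $N<|k|\le2N$, the $k$th Fourier coefficient of $v$ is that of $f$ divided by $\alpha_N\sigma_{|k|}+1/(2N)$. This divisor has modulus at least $\alpha_N/2$. Hence $v$ has an unbiased estimate $\hat v(x)=n^{-1}\sum_jT(x-X_j)$, where $T$ is a trigonometric polynomial of degree $2N$ with

$$\|T\|_2\le C\sqrt N/\alpha_N,\qquad\|T\|_\infty\le CN/\alpha_N.$$

The supremum of a polynomial of degree $2N$ is at most twice its maximum modulus on $CN$ equally spaced points. Bernstein's inequality at these points gives

$$\mathrm E\|\hat v-v\|_\infty\le CN^{(1-\eta)/2}\sqrt{\log N}.$$

Among the polynomials of degree at most $2N$ with $L^1$ norm at most $\|s_N\|_1$, let $\tilde v$ be nearest to $\hat v$ in supremum norm. Since $v$ is one of these polynomials,

$$\|\tilde v-v\|_p\le(2\|s_N\|_1)^{1/p}(2\|\hat v-v\|_\infty)^{1-1/p}.$$

By Jensen's inequality,

$$\mathrm E\|\tilde v-v\|_p\le CN^{\eta-(\eta/2)(1-1/p)}\log N\le CN^{3\eta/4}\log N.$$

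Both minimax risks are therefore at most $CN^{3\eta/4-1}\log N\le Cn^{-1/2+3\eta/8}\log n$. $\square$

## Appendix: Proof of Lemma 4

The $L^2$ closures of $B$ and $B'$ are convex and weakly compact, so they contain a nearest pair $f_0,f_1$. Put $\phi=f_1-f_0$ and $\delta=\|\phi\|_2\ge\varepsilon$. The characterization of projections on convex sets gives

$$\int\phi f\le\int\phi f_0\quad(f\in B),\qquad\int\phi f\ge\int\phi f_0+\delta^2\quad(f\in B').$$

The test compares the empirical mean of $\phi$ with $\int\phi f_0+\delta^2/2$. Under either hypothesis, $\phi(X_1)$ has variance at most $M\delta^2$ and differs from its mean by at most $2M$. Bernstein's inequality bounds each error probability by

$$\exp\Big(-\frac{k\delta^4/4}{2M\delta^2+2M\delta^2/3}\Big)\le\exp\Big(-\frac{k\varepsilon^2}{11M}\Big).\qquad\square$$
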